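\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Pw}{\mathbb{P}}
\newcommand{\Ew}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Hitting-Time Characterization of Mean-field Opinion Dynamics\\ in Exchangeable Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Friedkin--Johnsen model, each agent repeatedly averages an intrinsic opinion with the opinions of its neighbors. When the network is random, the mean-field approximation replaces the influence matrix by its expectation. Guti\'errez-Ram\'irez, Salas and Verdugo justified this for Erd\H{o}s--R\'enyi graphs with stubbornness bounded away from zero, and asked about dependent edges, in particular geometric graphs.

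We determine exactly when the approximation is valid for exchangeable random graphs that are not almost surely empty. The edges may be directed, weighted and arbitrarily dependent; intrinsic opinions and stubbornness are fixed independently of the graph. The $\ell_\infty$-error in the expected stable opinions vanishes, uniformly over all intrinsic opinions and all positive stubbornness levels, if and only if the mean hitting time between two given agents is $(1+o(1))n$ in probability, where $n$ is the number of agents. For undirected graphs this is equivalent to a commute time of $(2+o(1))n$, and also to the concentration of each agent's realized opinion at its mean-field value. For random geometric graphs on the torus with expected degree $d$, the condition holds if and only if $d\gg\sqrt n$ in dimension one, $d\gg\log n$ in dimension two, and $d\to\infty$ in each fixed higher dimension.
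\end{abstract}

\section{Introduction}

A basic model of opinion formation, due to Friedkin and Johnsen \cite{FJ}, gives each agent $i$ an intrinsic opinion $s_i\in[0,1]$ and a stubbornness $\sigma_i\in(0,1]$. In each round the agent puts weight $\sigma_i$ on $s_i$, and the remaining weight on the average opinion of its neighbors in a graph $G$. The opinions converge to a stable vector $x(G,\infty)$, which in general depends on the whole graph.

A decision-maker who wishes to act on these opinions may know a good deal about the individuals, and yet not know who is linked to whom. The graph is then random, and the choice of a policy $\theta$ is a stochastic program
\begin{equation}\label{eq:opt}
\min_{\theta\in\Theta}\ \EE f(x(G,\infty),\theta).
\end{equation}
The mean-field approach replaces $x(G,\infty)$ by the stable vector $\bar x(\infty)$ of the dynamics driven by the expected influence matrix. Guti\'errez-Ram\'irez, Salas and Verdugo \cite{GSV} proved that $\|\EE x(G,\infty)-\bar x(\infty)\|_\infty\to0$ for directed and undirected Erd\H{o}s--R\'enyi graphs with edge probability $p\gg\log(n)/n$, when all $\sigma_i$ exceed a positive constant.

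Both hypotheses are restrictive. Social ties are clustered, so edges are not independent. The final remarks of \cite{GSV} ask about dependent models and single out geometric graphs. A lower bound on stubbornness excludes a society led by a few committed agents, and it keeps influence from traveling more than a bounded number of steps on average. This leads to the question we address: \emph{For which random networks does the mean-field approximation hold, however stubborn the agents are?}

\subsection{Our Contribution and Results}

We answer this question for all \emph{exchangeable} random graphs, those whose law is invariant under relabeling the agents; only the almost surely empty graph is excluded. The class contains Erd\H{o}s--R\'enyi graphs and geometric graphs with i.i.d.\ positions. It also contains any network, fixed or random, on whose nodes the agents are placed uniformly at random. The vectors $s$ and $\sigma$ are deterministic, so the attributes of an agent say nothing about its position.

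Let $\Delta$ be the supremum of $\|\EE x(G,\infty)-\bar x(\infty)\|_\infty$ over all $s$ and $\sigma$. Let $T(1,2)$ be the mean time that the random walk on the realized graph takes to go from agent $1$ to agent $2$. Our main result (Theorem \ref{thm:main}) is that
\[
\Delta\to0\qquad\Longleftrightarrow\qquad T(1,2)/n\to1\ \text{ in probability},
\]
with polynomial bounds in both directions. Thus one statistic of the network decides the matter for all profiles at once. No assumption is made on mixing, degrees, connectivity or reversibility.

For undirected graphs it is enough to check that the commute time between two agents is at most $(2+o(1))n$. Moreover, if the mean-field predicts the expected opinions for all profiles, then it also predicts each agent's realized opinion (Theorem \ref{thm:undirected}). For objectives that are Lipschitz in the average absolute deviation, it then solves \eqref{eq:opt} asymptotically. The passage from expected to realized opinions fails for directed graphs.

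For geometric graphs on the torus with expected degree $d$, we find that $\Delta\to0$ exactly when $d\gg\sqrt n$ in dimension one, $d\gg\log n$ in dimension two, and $d\to\infty$ in each fixed dimension at least three (Theorem \ref{thm:geometric}). Only in the plane does the answer match the connectivity scale $\log n$. Finally, under the stubbornness assumption of \cite{GSV}, and when isolated agents are rare, we give a simpler necessary and sufficient condition: the walk must be unlikely to repeat a node in any bounded number of steps (Theorem \ref{thm:local}). Geometric graphs satisfy it in every fixed dimension once $d\to\infty$.

The proof of sufficiency has two regimes. When the total stubbornness is moderate, we express the influence weights through hitting times. When it is large, we show that the hitting-time condition makes the walk almost self-avoiding for $o(n)$ steps, so that it meets the agents almost as an independent sample would. For necessity, we vary the stubbornness of a single agent. The resulting expected opinions form the Stieltjes transform of an escape probability, which forces that probability to concentrate. Escape probabilities among three agents, together with mean return times, then determine the hitting time.

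\subsection{Related Work}

The closest work is \cite{GSV}, from which we take the model and the error criterion. The random-walk description of stable opinions is in Ghaderi and Srikant \cite{GS}. For independent edges, Xing and Johansson \cite{XJ} and Wang, Xing and Johansson \cite{WXJ} bound the Euclidean distance to the equilibrium of the expected graph when the stubborn agents are well connected to the rest. Andreou and Olvera-Cravioto \cite{AO} obtain mean-field limits on directed block models with diverging degrees. These works give sufficient conditions. They allow attributes to be correlated with network position, which we do not.

Acemoglu, Como, Fagnani and Ozdaglar \cite{ACFO} show that fast mixing makes the influence of a small set of stubborn agents homogeneous across society. Acemoglu, Ozdaglar and ParandehGheibi \cite{AOP} express influence through mean first passage times, and Lemma \ref{lem:few} is in that spirit. The idea that randomly placed absorbers act through the number of distinct sites visited is classical in trapping theory \cite{Ro}.

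Von Luxburg, Radl and Hein \cite{LRH} give conditions under which hitting times depend only on degrees. For geometric graphs of radius $r$, their bounds require $nr^3\to\infty$ in the plane and $d\gg\log n$ in higher dimensions, on more general domains than ours. We follow them in routing current through a grid of cells. To reach the sharp thresholds we add the standard random-path method \cite{LP} and Kesten's lemma on connected boundaries \cite{Ti}.

\section{Notation and Preliminaries on Graphs}\label{sec:pre}

Throughout, $n\ge3$, $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $J$ is the all-ones matrix. We write $a\gg b$ if $a/b\to\infty$, and $o_{\PP}(1)$ for a term that tends to zero in probability. The positive constants $c,C$ may change from line to line. They are absolute, except in Section \ref{sec:geo}, where they may depend on the dimension.

A \emph{graph} is a nonnegative $n\times n$ matrix $A$ with zero diagonal, and it is \emph{undirected} if $A$ is symmetric. Put $\deg(i)=\sum_jA_{ij}$ and $P_{ij}=A_{ij}/\deg(i)$. If $\deg(i)=0$, we call $i$ \emph{isolated} and put $P_{ij}=\one_{\{i=j\}}$, as in \cite{GSV}.

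\paragraph{Random walks notation.} On a fixed graph, $\Pw_u$ and $\Ew_u$ refer to the Markov chain $(X_t)$ with transition matrix $P$ and $X_0=u$. Let $\tau_B=\inf\{t\ge0:X_t\in B\}$ and $\tau_u^+=\inf\{t\ge1:X_t=u\}$. The hitting time, the commute time and the mean number of visits are
\[
T(u,v)=\Ew_u\tau_v,\qquad K(u,v)=T(u,v)+T(v,u),\qquad N_B(u,w)=\Ew_u\#\{t<\tau_B:X_t=w\}.
\]
They may be infinite. The function $T$ satisfies the triangle inequality. For $u\notin B$, we have $N_B(u,u)=1/(1-\Pw_u(\tau_u^+<\tau_B))$. The next identity is standard \cite[Chapter 2]{AF}.

\begin{proposition}\label{prop:occ}
Let $u,v$ lie in a recurrent class with stationary distribution $\pi$. For every randomized stopping time $\zeta$ with $\Ew_u\zeta<\infty$,
\begin{equation}\label{eq:occ}
\Ew_u\#\{t<\zeta:X_t=v\}=\pi_v\big(\Ew_u\zeta+\Ew_uT(X_\zeta,v)-T(u,v)\big).
\end{equation}
\end{proposition}
\begin{proof}
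Since $\Ew_v\tau_v^+=1/\pi_v$, the process $T(X_t,v)+t-\#\{a<t:X_a=v\}/\pi_v$ is a martingale with bounded increments. Apply optional stopping.
\end{proof}

Taking $\zeta=\tau_v$ shows that distinct nodes $u,v,w$ of one recurrent class satisfy
\begin{equation}\label{eq:three}
N_v(u,u)=\pi_uK(u,v),\qquad \frac{N_v(u,w)}{\pi_w}+\frac{N_v(w,u)}{\pi_u}=K(u,v)+K(v,w)-K(u,w).
\end{equation}

In a component $\cC$ of an undirected graph the walk is reversible, and $K(u,v)=R(u,v)\sum_{w\in\cC}\deg(w)$. Here $R$ is the effective resistance,
\begin{equation}\label{eq:R}
R(u,v)=\sup\Big\{(f_u-f_v)^2:\ \textstyle\sum_{a<b}A_{ab}(f_a-f_b)^2\le1\Big\}.
\end{equation}
The Nash-Williams inequality states that, in an unweighted graph, $R(u,v)\ge\sum_j1/|\Pi_j|$ whenever the $\Pi_j$ are disjoint edge sets that each separate $u$ from $v$. See \cite[Chapter 2]{LP} for these facts.

\subsection{Random Graphs Model}

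A random graph $G$ is \emph{exchangeable} if $(A_{\gamma(i)\gamma(j)})$ has the law of $(A_{ij})$ for every permutation $\gamma$. The symbols $\PP$ and $\EE$ average over the graph and any other randomness. We put $\beta=\PP(1\text{ is isolated})$ and \emph{always assume $\beta<1$}, which says that $G$ is not almost surely empty. Define
\[
h(u,v)=\min\Big\{1,\Big|\frac{T(u,v)}n-1\Big|\Big\},\qquad \eta=\EE\,\frac1{n^2}\sum_{u,v}h(u,v)=\frac1n+\Big(1-\frac1n\Big)\EE h(1,2).
\]
Then $\eta\ge\max\{\beta,1/n\}$. As $n\to\infty$, we have $\eta\to0$ if and only if $T(1,2)/n\to1$ in probability.

The \emph{geometric graph} of dimension $D$ and radius $r\le1/4$ places the agents at independent uniform points $Y_1,\dots,Y_n$ of the torus $\mathbb R^D/\mathbb Z^D$. Two agents are joined by an edge of weight one if their distance is at most $r$. The expected degree $d$ has order $nr^D$.

\section{Opinion Dynamics and Main Results}

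A \emph{profile} is a deterministic pair $s\in[0,1]^n$, $\sigma\in(0,1]^n$. Put $\alpha_i=1-\sigma_i$ and $S=\sum_i\sigma_i$. The dynamics are
\[
x(G,0)=s,\qquad x_i(G,t+1)=\sigma_is_i+\alpha_i\sum_jP_{ij}x_j(G,t).
\]
They contract in the $\ell_\infty$-norm, and we abbreviate their limit $x(G,\infty)$ to $x$.

Let $\xi_0,\xi_1,\dots$ be independent uniform marks in $[0,1]$. The \emph{$\sigma$-walk} is the walk $(X_t)$ stopped at $\zeta=\inf\{t\ge0:\xi_t\le\sigma_{X_t}\}$. A first-step decomposition gives $x_i=\Ew_is_{X_\zeta}$.

One case will be used repeatedly. Let $q$ be the probability that the $\sigma$-walk from agent $1$, with its mark at time zero ignored, stops before it returns to $1$. This does not depend on $\sigma_1$. If $s=(1,0,\dots,0)$, then $x_1=\sigma_1+\alpha_1(1-q)x_1$, so
\begin{equation}\label{eq:stieltjes}
x_1=\frac z{z+q},\qquad\text{where } z=\frac{\sigma_1}{\alpha_1}\text{ can be any positive number}.
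\end{equation}
These descriptions hold for every stochastic matrix $P$.

\subsection{Mean-Field Dynamics}

The mean-field opinion $\bar x=\bar x(\infty)$ is the limit of the dynamics with $\EE P$ in place of $P$. We compare it with the limit for the matrix $J/n$, which is
\begin{equation}\label{eq:circ}
x_i^\circ=\sigma_is_i+\alpha_i\mu,\qquad \mu=\frac1S\sum_j\sigma_js_j.
\end{equation}
With suprema taken over all profiles, put
\[
\Delta=\sup\|\EE x-\bar x\|_\infty,\qquad \Delta^\circ=\sup\|\EE x-x^\circ\|_\infty,\qquad \Delta^*=\sup\,\max_i\EE|x_i-\bar x_i|.
\]

\begin{proposition}\label{prop:circ}
For every exchangeable graph and every profile, $\|\bar x-x^\circ\|_\infty\le C(\beta+1/n)$. Moreover, $\beta\le4\Delta$, and hence $\Delta^\circ\le C(\Delta+1/n)$.
\end{proposition}
\begin{proof}
Exchangeability gives $\EE P=\gamma I+(1-\gamma)J/n$ with $\gamma=(n\beta-1)/(n-1)$. For the first claim we may assume $|\gamma|\le1/2$. Moving the diagonal term to the left of the fixed-point equation shows that $\bar x$ is given by \eqref{eq:circ} with $\sigma_i$ replaced by $\sigma_i/(1-\gamma\alpha_i)=\sigma_i(1+O(|\gamma|))$. The claim follows.

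For the second claim, use \eqref{eq:stieltjes} with $\sigma_j=1$ for $j\ne1$ and $z=1-\beta$. Then $q=1-P_{11}\in\{0,1\}$, while $q=1-\beta$ for the matrix $\EE P$. Therefore
\[
\EE x_1-\bar x_1=\beta+\frac{(1-\beta)^2}{2-\beta}-\frac12=\frac{\beta}{2(2-\beta)}\ge\frac\beta4.\qedhere
\]
\end{proof}

\subsection{Formal Statement of Our Results}

Limits refer to sequences of random graphs with $n\to\infty$.

\begin{theorem}\label{thm:main}
Every exchangeable random graph that is not almost surely empty satisfies
\[
\Delta\le C\eta^{1/24}\qquad\text{and}\qquad\eta\le C(\Delta+1/n)^{1/5}.
\]
In particular, $\Delta\to0$ if and only if $T(1,2)/n\to1$ in probability.
\end{theorem}

\begin{theorem}\label{thm:undirected}
For exchangeable undirected random graphs that are not almost surely empty, the following are equivalent.
\begin{enumerate}[label=\normalfont(\alph*),nosep]
\item $\Delta\to0$.
\item $\Delta^*\to0$.
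\item $K(1,2)/n\to2$ in probability.
\item $\PP\big(K(1,2)\le(2+\varepsilon)n\big)\to1$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Part (b) applies directly to \eqref{eq:opt}. Let the policy $\theta$ determine the profile in any way, and let each $f(\cdot,\theta)$ be $1$-Lipschitz for the norm $\frac1n\|\cdot\|_1$. Then $|\EE f(x,\theta)-f(\bar x,\theta)|\le\Delta^*$ for all $\theta$. A policy that is optimal for the mean-field is therefore within $2\Delta^*$ of the optimum of \eqref{eq:opt}.

For the setting of \cite{GSV}, fix $\bar\alpha\in(0,1)$ and let $\Delta_{\bar\alpha}$ be the supremum of $\|\EE x-\bar x\|_\infty$ over the profiles with $\max_i\alpha_i\le\bar\alpha$.

\begin{theorem}\label{thm:local}
Consider exchangeable random graphs with $\beta\to0$, and start the walk at agent $1$. Then $\Delta_{\bar\alpha}\to0$ if and only if $\PP(X_0,\dots,X_t\text{ are distinct})\to1$ for every fixed $t$.
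\end{theorem}

\begin{theorem}\label{thm:geometric}
Consider geometric graphs on the torus of fixed dimension $D$, with radius $r\le1/4$ and expected degree $d$. Each of $\Delta\to0$ and $\Delta^*\to0$ is equivalent to
\[
d\gg\sqrt n\quad(D=1),\qquad d\gg\log n\quad(D=2),\qquad d\to\infty\quad(D\ge3).
\]
For every fixed $D$ and $\bar\alpha$, the condition $d\to\infty$ implies $\Delta_{\bar\alpha}\to0$.
\end{theorem}

We prove Theorems \ref{thm:main} and \ref{thm:local} in Section \ref{sec:main}, and the other two in Section \ref{sec:und}.

\section{Mean-Field Approximation for General Exchangeable Graphs}\label{sec:main}

\subsection{From Hitting Times to Opinions}

An independent uniform relabeling does not change the law of an exchangeable graph. We may therefore condition on the graph and then relabel it. This gives a \emph{randomly labeled graph}: a fixed graph on a set $V$ of $n$ nodes, in which agent $j$ occupies the node $U_j$, where $U:[n]\to V$ is a uniform bijection. We write $\sigma_v,s_v$ for the attributes of the agent at $v$.

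For such a graph, $\eta=n^{-2}\sum_{u,v\in V}h(u,v)$. Put $k=\lfloor\eta^{-1/4}\rfloor$ and assume $k\ge3$. Let $\cC$ be a largest recurrent class, let $\pi$ be its stationary distribution, extended by zero, and put $\kappa_v=n\pi_v$. We first show that $\pi$ is almost uniform and that early returns are rare.

\begin{lemma}\label{lem:structure}
For a randomly labeled graph and every $t\ge1$,
\[
\frac1n\sum_{v}|\kappa_v-1|\le\frac{12}k,\qquad \varrho(t):=\frac1n\sum_v\Pw_v(\tau_v^+\le t)\le C\Big(\frac1k+\sqrt{\frac tn}\,\Big).
\]
\end{lemma}
\begin{proof}
Fix $2\le l\le k$ and draw independent uniform nodes $u_1,\dots,u_l$. By Markov's inequality, with probability at least $1-l^3\eta\ge1-1/l$ we have
\begin{equation}\label{eq:sample}
|T(u_a,u_b)/n-1|\le1/l\qquad\text{for all }a\ne b.
\end{equation}
In that case the nodes are distinct and lie in one recurrent class. Two uniform nodes lie in one recurrent class with probability at most $|\cC|/n$, so the case $l=k$ gives $|\cC|\ge(1-1/k)n$. Hence the event $\mathcal G$ that \eqref{eq:sample} holds and $u_1\in\cC$ has probability at least $1-2/l$.

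Put $u=u_1$, $B=\{u_2,\dots,u_l\}$ and $q_B=\Pw_u(\tau_B<\tau_u^+)$, and work on $\mathcal G$. For $v\in B$ we have $T(u,v)=\Ew_u\tau_B+\Ew_uT(X_{\tau_B},v)$. Averaging over $v\in B$ gives
\[
n\Big(1+\frac1l\Big)\ge\Ew_u\tau_B+n\Big(1-\frac1l\Big)\frac{l-2}{l-1},
\]
so $\Ew_u\tau_B\le3n/l$. By \eqref{eq:occ},
\[
1/q_B=N_B(u,u)=\pi_u\big(\Ew_u\tau_B+\Ew_uT(X_{\tau_B},u)\big)\le\kappa_u(1+4/l).
\]
Thus $q_B\kappa_u\ge1-4/l$. Since $q_B\le1$, on $\mathcal G$ we obtain
\[
\kappa_u\ge1-4/l,\qquad 1-q_B\le4/l+(\kappa_u-1)_+.
\]
With $l=k$, the first inequality shows that $(1-\kappa_v)_+$ has average at most $6/k$. Since $\kappa$ has average one, so does the bound for $(\kappa_v-1)_+$, and the first claim follows.

Next, $\Pw_u(\tau_u^+\le t)\le1-q_B+\Pw_u(\tau_B\le t)$. The set $B$ is independent of the walk, so the last term has expectation at most $l(t+1)/n$. Therefore $\varrho(t)\le12/l+2lt/n$. For $t<n$, take $l=\min\{k,\lceil\sqrt{n/t}\,\rceil\}$. For $t\ge n$ the claim is trivial.
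\end{proof}

The next lemma treats profiles of moderate total stubbornness. Its bound does not deteriorate as $S\to0$.

\begin{lemma}\label{lem:few}
For a randomly labeled graph, every profile and every agent $i$, we have $\EE|x_i-x_i^\circ|\le C(1+S)^2/k$.
\end{lemma}
\begin{proof}
Choose a node $o$ with $\sum_v(h(o,v)+h(v,o))\le2\eta n$, and let
\[
V_0=\{v:\ T(o,v)\le2n,\ T(v,o)\le2n,\ \kappa_v\ge1/2\}\subseteq\cC.
\]
Then $T\le4n$ on $V_0\times V_0$. By Lemma \ref{lem:structure}, the set $V\setminus V_0$ has mass at most $C/k$ under both the uniform distribution and $\pi$.

Put $u=U_i$, $\sigma'_v=\sigma_v\one_{\{v\in V_0\}}$ and $S'=\sum_v\sigma'_v$. Since $\EE(S-S')\le CS/k$, the event $\mathcal F=\{u\in V_0,\ S'\ge S/2\}$ has probability at least $1-C/k$. Fix a labeling in $\mathcal F$ and run the $\sigma'$-walk from $u$. It stays in $\cC$ and stops in $V_0$, at a time with finite mean $n\lambda$. Let $g_v$ be its mean number of visits to $v$, including the final visit. It stops at $v$ with probability $w_v=\sigma'_vg_v$. For $v\in\cC$, identity \eqref{eq:occ} reads
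\begin{equation}\label{eq:g}
(1-\sigma'_v)g_v=\kappa_v\Big(\lambda+\sum_yw_y\frac{T(y,v)}n-\frac{T(u,v)}n\Big).
\end{equation}

\emph{A bound on the visits.} For $v\in V_0$, \eqref{eq:g} gives $g_v\ge(\lambda-4)_+/2$. As $\sum_v\sigma'_vg_v=1$, we get $\lambda\le4+4/S$. By the triangle inequality, $T(y,v)-T(u,v)\le T(y,u)\le4n$ for $y\in V_0$. So the right side of \eqref{eq:g} is at most $\kappa_v(\lambda+4)$. Also $\sigma'_vg_v\le\one_{\{v\in V_0\}}\le2\kappa_v$. Hence
\begin{equation}\label{eq:L}
g_v\le L\kappa_v\quad\text{for all }v\in V,\qquad L=10+4/S.
\end{equation}

\emph{The stopping distribution.} For $y,v\in V_0$, write $T(y,v)/n=\one_{\{y\ne v\}}+\delta(y,v)$. Then $|\delta(y,v)|\le3h(y,v)\one_{\{y\ne v\}}$. With $e_v=\sum_yw_y\delta(y,v)-\delta(u,v)$, equation \eqref{eq:g} becomes
\[
(1-\sigma_v)g_v/\kappa_v+\sigma_vg_v=\lambda+\one_{\{v=u\}}+e_v\qquad(v\in V_0).
\]
By \eqref{eq:L}, the left side differs from $g_v$ by at most $L|\kappa_v-1|$. Therefore
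\[
\sum_v\big|w_v-\sigma'_v(\lambda+\one_{\{v=u\}})\big|\le\mathcal E:=\sum_{v\in V_0}\sigma_v\big(|e_v|+L|\kappa_v-1|\big).
\]
Since $\sum_vw_v=1$, this implies $|1-\sigma_u-\lambda S'|\le\mathcal E$. Also $\sum_v|\sigma'_v/S'-\sigma_v/S|=2(S-S')/S$. Comparing with \eqref{eq:circ}, we find
\[
\Big|\sum_vw_vs_v-x_i^\circ\Big|\le2\mathcal E+2(S-S')/S.
\]

\emph{Restoring the stubbornness outside $V_0$.} Run the $\sigma$-walk with the same path and marks. It stops together with the $\sigma'$-walk unless it stops earlier outside $V_0$, which has probability at most $\sum_{v\notin V_0}\sigma_vg_v$. So, on $\mathcal F$,
\[
|x_i-x_i^\circ|\le2\mathcal E+2(S-S')/S+L\sum_{v\notin V_0}\sigma_v\kappa_v.
\]
The last two terms have total expectation at most $C(1+LS)/k$. For the first, use $w_y\le L\sigma_y\kappa_y$ and $\kappa_yh(y,v)\le h(y,v)+|\kappa_y-1|$. On $\mathcal F$ this gives
\[
\mathcal E\le3L\sum_{j\ne l}\sigma_j\sigma_l\big(h(U_j,U_l)+|\kappa_{U_j}-1|\big)+3\sum_{j\ne i}\sigma_jh(U_i,U_j)+L\sum_j\sigma_j|\kappa_{U_j}-1|.
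\]
We have $\EE h(U_j,U_l)\le\eta\le1/k$ for $j\ne l$, and $\EE|\kappa_{U_j}-1|\le12/k$. Hence $\EE(\mathcal E\one_{\mathcal F})\le C(LS^2+S+LS)/k$. Since $LS=10S+4$, the lemma follows.
\end{proof}

For large $S$ we couple the agents met by the walk with an independent sample. Put $y_i=\sum_jP_{ij}x_j$, so that $x_i-x_i^\circ=\alpha_i(y_i-\mu)$. Run $m\in\{1,2\}$ walks from $i$, independently given the graph. Put $Z_0=i$ and list their positions at times $1,\dots,t$, one walk after the other, as $Z_1,\dots,Z_{mt}$. Call an index $a\ge1$ a \emph{repeat} if $Z_a\in\{Z_0,\dots,Z_{a-1}\}$. Let $M$ be the number of repeats, and let $\rho=\PP(Z_a=i\text{ for some }a\ge1)$.

\begin{lemma}\label{lem:many}
For every exchangeable graph, profile, agent $i$, $t\ge1$ and $m\in\{1,2\}$, we have, with $\nu=tS/n$,
\[
|\EE y_i^m-\mu^m|\le\rho+2e^{-\nu}+\frac{3\nu}{t}\,\EE M+\frac{16(\nu+\nu^2)}S.
\]
\end{lemma}
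\begin{proof}
We may assume $t\le n/4$, since otherwise the last term exceeds one. Stop each walk by its own marks, ignoring the mark at time zero. Then $\EE y_i^m$ is the expected product of the values of $s$ at the $m$ stopping places.

Condition on the pattern of equalities among $Z_0,\dots,Z_{mt}$. At a cost of $\rho$, suppose that it has no return to $i$. By exchangeability, the successive new values are a uniform sample without replacement from $[n]\setminus\{i\}$. We generate them from independent uniform variables $Z'_1,\dots,Z'_{mt}$ in $[n]$. At an index $a$ that is not a repeat, put $Z_a=Z'_a$ if $Z'_a\notin\mathcal U_a:=\{Z_0,\dots,Z_{a-1}\}$. Otherwise draw $Z_a$ uniformly outside $\mathcal U_a$.

Use the same marks $\xi_a$ for both lists. Call $a$ a \emph{conflict} if $Z_a\ne Z'_a$ and $\xi_a\le\max\{\sigma_{Z_a},\sigma_{Z'_a}\}$. Each $Z_a$ with $a\ge1$ is uniform in $[n]\setminus\{i\}$, so $\EE\sigma_{Z_a}\le2S/n$. A repeat is thus a conflict with probability at most $3S/n=3\nu/t$. Any other index is a conflict with probability at most
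\[
\EE\big[(\sigma_{Z'_a}+\sigma_{Z_a})\one_{\{Z'_a\in\mathcal U_a\}}\big]\le\frac{1+2aS/n}{n}+\frac an\cdot\frac S{n-a}\le\frac1n+\frac{4aS}{n^2}.
\]
The sum of these bounds over $a\le2t$ is at most $(2\nu+16\nu^2)/S$.

With probability at least $1-2e^{-\nu}$, each of the $m$ blocks of $t$ indices contains an index with $\xi_a\le\sigma_{Z'_a}$. If in addition there is no conflict, then the two lists stop at the same agents. Finally, if each block of $Z'$ is continued indefinitely with fresh samples, its stopping place has law $\sigma/S$, independently of the other block. The corresponding expected product is $\mu^m$.
\end{proof}

\begin{proposition}\label{prop:upper}
Every exchangeable graph satisfies $\Delta\le C\eta^{1/24}$. If it is undirected, then $\Delta^*\le C\eta^{1/48}$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:circ} and $\eta\ge\max\{\beta,1/n\}$, we may replace $\bar x$ by $x^\circ$. The vector $x^\circ$ does not depend on the law of the graph. By conditioning and Jensen's inequality, it suffices to treat a randomly labeled graph. We may assume $k\ge3$, as the bounds are otherwise trivial.

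If $S\le k^{2/5}$, Lemma \ref{lem:few} gives $\EE|x_i-x_i^\circ|\le Ck^{-1/5}$. Suppose that $S>k^{2/5}$, and take $t=\lceil(n/S)\log k\rceil$. Since $S\le n$,
\[
\log k\le\nu\le1+\log k,\qquad t/n\le(1+\log k)k^{-2/5}.
\]
Take $m=1$, or $m=2$ if the graph is undirected. The starting node $U_i$ is uniform, so $\rho\le2\varrho(t)$.

To bound $\EE M$, suppose first that the starting node has law $\pi$. For $m=1$ the list is a stationary path. For $m=2$, reverse one walk and join it to the other; by reversibility this is again a stationary path. The number $M$ equals $mt+1$ minus the number of distinct nodes on the path. So it is also the number of positions whose node occurs again later on the path, and its mean is at most $2t\sum_v\pi_v\Pw_v(\tau_v^+\le2t)$. We now use Lemma \ref{lem:structure} to pass from $\pi$ to the uniform distribution, both in this sum and in the law of the starting node. Since $M\le2t$, we get $\EE M\le2t(\varrho(2t)+C/k)$.

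Lemmas \ref{lem:structure} and \ref{lem:many} now give
\[
|\EE y_i^m-\mu^m|\le C(\log k)^2k^{-1/5}\le Ck^{-1/6}\le C\eta^{1/24}.
\]
The case $m=1$ proves the first claim. For undirected graphs the two cases together give $\EE(y_i-\mu)^2\le C\eta^{1/24}$, which proves the second.
\end{proof}

\subsection{From Opinions to Hitting Times}

The quantity $\Delta$ controls only averages over the graph. The next lemma extracts from it information about a typical realization.

\begin{lemma}\label{lem:escape}
For an exchangeable graph, each of the random variables
\[
Y=\frac{\Ew_1\tau_1^+-1}{n-1}\qquad\text{and}\qquad Y=\frac{|B|+1}{|B|\,N_B(1,1)}\quad(\emptyset\ne B\subseteq[n]\setminus\{1\})
\]
satisfies $\EE\min\{1,(Y-1)^2\}\le C(\Delta+1/n)$.
\end{lemma}
\begin{proof}
Fix $\sigma_2,\dots,\sigma_n$, with sum $S_-$. For the matrix $J/n$, the escape probability in \eqref{eq:stieltjes} is $q^\circ=S_-/(1+S_-)$. Put $Y=q/q^\circ$. The choices $z=q^\circ$ and $z=2q^\circ$ give
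\[
\Big|\EE\frac1{1+Y}-\frac12\Big|\le\Delta^\circ,\qquad\Big|\EE\frac2{2+Y}-\frac23\Big|\le\Delta^\circ.
\]
Consider the function
\[
\psi(y)=\frac{(y-1)^2}{(1+y)(2+y)}=1+\frac4{1+y}-\frac9{2+y}.
\]
It is continuous on $[0,\infty]$ and at least $c\min\{1,(y-1)^2\}$. The two bounds above and Proposition \ref{prop:circ} give $\EE\psi(Y)\le9\Delta^\circ\le C(\Delta+1/n)$.

Now take $\sigma_j=1$ for $j\in B$ and $\sigma_j=\omega$ for the other $j\ne1$. Then
\[
1-q=\Ew_1\big[(1-\omega)^{\tau_1^+-1};\ \tau_1^+<\tau_B\big].
\]
Let $\omega\downarrow0$. If $B\ne\emptyset$, then $q\to1/N_B(1,1)$ and $q^\circ\to|B|/(|B|+1)$. If $B=\emptyset$, then $q/\omega\to\Ew_1\tau_1^+-1\in[0,\infty]$ and $q^\circ/\omega\to n-1$. Bounded convergence finishes the proof.
\end{proof}

\begin{lemma}\label{lem:hit}
Every exchangeable graph satisfies
\[
\eta\le\frac3n+2\,\EE(1-N_2(1,3))_++\EE\min\big\{1,(K(1,2)/n-2)_+\big\}.
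\]
\end{lemma}
\begin{proof}
We have $T(1,2)=\sum_wN_2(1,w)\ge1+\sum_{w\ge3}N_2(1,w)$. By exchangeability,
\[
\EE(1-T(1,2)/n)_+\le1/n+\EE(1-N_2(1,3))_+,
\]
and the same bound holds for $T(2,1)$. It remains to note that $(T(1,2)/n-1)_+\le(K(1,2)/n-2)_++(1-T(2,1)/n)_+$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first inequality is in Proposition \ref{prop:upper}. For the second, put $\varepsilon=(\Delta+1/n)^{2/5}$, which we may assume to be below a small constant. Apply Lemma \ref{lem:escape}, Markov's inequality and exchangeability. Outside an event of probability at most $C(\Delta+1/n)/\varepsilon^2=C\sqrt\varepsilon$, every ordering $(u,v,w)$ of $(1,2,3)$ satisfies
\[
\Ew_u\tau_u^+=n(1+O(\varepsilon)),\qquad N_v(u,u)=2+O(\varepsilon),\qquad N_{\{v,w\}}(u,u)=\tfrac32+O(\varepsilon).
\]
The first estimate shows that the three agents are recurrent, and the second then shows that they lie in one class. Its stationary distribution satisfies $n\pi_u=1+O(\varepsilon)$ at these agents. By \eqref{eq:three}, all three commute times are $2n(1+O(\varepsilon))$, and
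\[
N_2(1,3)+N_2(3,1)=2+O(\varepsilon).
\]
The strong Markov property at $\tau_3$ gives
\[
N_2(1,1)-N_{\{2,3\}}(1,1)=\Pw_1(\tau_3<\tau_2)\,N_2(3,1)=\frac{N_2(1,3)\,N_2(3,1)}{N_2(3,3)}.
\]
So $N_2(1,3)N_2(3,1)=1+O(\varepsilon)$. Two real numbers with sum $2+O(\varepsilon)$ and product $1+O(\varepsilon)$ are both $1+O(\sqrt\varepsilon)$. Lemma \ref{lem:hit} now gives $\eta\le C\sqrt\varepsilon$.
\end{proof}

\begin{example}[Erd\H{o}s--R\'enyi graphs]\label{ex:er}
Let $G$ be a directed or undirected Erd\H{o}s--R\'enyi graph with $p\gg\log(n)/n$. By the Chernoff and matrix Bernstein inequalities \cite{Tr}, with probability tending to one all degrees are $(1+o(1))np$ and $\|A-\EE A\|_2=O(\sqrt{np\log n})$. Hence $\|P-J/n\|_2=o_{\PP}(1)$, and $Z=(I-P+J/n)^{-1}$ satisfies $\|Z-I\|_2=o_{\PP}(1)$.

The stationary distribution is then unique and is given by $n\pi^\top=\one^\top Z$. By exchangeability, $n\pi_2\to1$ in probability. Applying $Z$ to the equation $(I-P)T(\cdot,2)=\one-\one_{\{2\}}/\pi_2$ gives $T(1,2)=(Z_{22}-Z_{12})/\pi_2=n(1+o_{\PP}(1))$. So Theorem \ref{thm:main} recovers the two $\ell_\infty$ theorems of \cite{GSV} on stable opinions, with no lower bound on stubbornness.
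\end{example}

\subsection{Stubbornness Bounded Away from Zero}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Since $\beta\to0$, we may replace $\bar x$ by $x^\circ$. Suppose that repeats have vanishing probability for each fixed $t$, and apply Lemma \ref{lem:many} with $m=1$. Here $S\ge(1-\bar\alpha)n$ and $(1-\bar\alpha)t\le\nu\le t$. So $\limsup_n\Delta_{\bar\alpha}\le2e^{-(1-\bar\alpha)t}$ for every $t$, and $\Delta_{\bar\alpha}\to0$.

Conversely, take $(\alpha_j,s_j)=(\bar\alpha,1)$ for $j\le n/2$, and $(\alpha_j,s_j)=(0,0)$ otherwise. Then
\[
\EE x_1=(1-\bar\alpha)\sum_{t\ge0}\bar\alpha^t\,\PP(X_0,\dots,X_t\le n/2).
\]
Let $M_t$ be the number of repeats up to time $t$. By exchangeability, for fixed $t$ the probability in the sum is $\EE2^{M_t-t}+o(1)$. For the matrix $J/n$ it is $2^{-t}+o(1)$. Hence
\[
\EE x_1-x_1^\circ=(1-\bar\alpha)\sum_{t\ge0}(\bar\alpha/2)^t\,\EE(2^{M_t}-1)+o(1).
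\]
All terms of the sum are nonnegative, so $\Delta_{\bar\alpha}\to0$ forces $\PP(M_t\ge1)\to0$ for every $t$.
\end{proof}

\section{Opinion Dynamics in Undirected Graphs}\label{sec:und}

\subsection{Commute Times and Realized Opinions}

\begin{proof}[Proof of Theorem \ref{thm:undirected}]
Clearly (b) implies (a), and (c) implies (d). Theorem \ref{thm:main} shows that (a) implies (c). By Proposition \ref{prop:upper}, it remains to deduce $\eta\to0$ from (d).

Let $\cC$ be a largest component, with ties broken uniformly at random. Let $\pi$ be its stationary distribution, extended by zero, and put $\kappa_j=n\pi_j$. Then $\EE\kappa_j=1$. By (d), agents $1$ and $2$ lie in one component with probability tending to one. Thus $\EE|\cC|/n\to1$, and we may work on the event $\{1,2,3\}\subseteq\cC$.

Take $f_1=1/\deg(1)$, $f_2=-1/\deg(2)$, and $f=0$ elsewhere. Its energy is
\[
\frac1{\deg(1)}+\frac1{\deg(2)}+\frac{2A_{12}}{\deg(1)\deg(2)}\le(f_1-f_2)(1+P_{12}+P_{21}).
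\]
By \eqref{eq:R}, it follows that
\begin{equation}\label{eq:Klower}
\frac{K(1,2)}n\ge\frac{1/\kappa_1+1/\kappa_2}{1+P_{12}+P_{21}}.
\end{equation}
Since $\EE P_{12}\le1/(n-1)$, condition (d) gives $1/\kappa_1+1/\kappa_2\le2+o_{\PP}(1)$. The arithmetic--harmonic mean inequality gives $\kappa_1+\kappa_2\ge2-o_{\PP}(1)$. As $\kappa_1+\kappa_2$ is nonnegative with mean $2$, it tends to $2$ in probability. Therefore
\[
0\le(\kappa_1+1/\kappa_1-2)+(\kappa_2+1/\kappa_2-2)\le o_{\PP}(1).
\]
So $\kappa_1,\kappa_2\to1$ in probability, and \eqref{eq:Klower} together with (d) gives $K(1,2)/n\to2$.

By reversibility, $\pi_1N_2(1,3)=\pi_3N_2(3,1)$. Hence \eqref{eq:three} and exchangeability give
\[
N_2(1,3)=\frac{\pi_3}2\big(K(1,2)+K(2,3)-K(1,3)\big)\to1
\]
in probability. Lemma \ref{lem:hit} now yields $\eta\to0$.
\end{proof}

\begin{example}[Directed graphs]
In directed graphs, (a) does not imply (b). Let $n=m^2$ and $V=[m]^2$. Put an edge from $(a,b)$ to $(a,b+1)$ for $b<m$, and from $(a,m)$ to every $(a',1)$. Label the graph at random. For $a\ne a'$, the hitting time from $(a,b)$ to $(a',b')$ is $n+b'-b$, so $\Delta\to0$. Now take $\sigma_1=1/2$ and $\sigma_j=1$ for $j\ne1$, with $\lfloor n/2\rfloor$ intrinsic opinions equal to one and the others zero. With probability $1-1/m$, agent $1$ listens to a single agent. Therefore $\EE|x_1-\bar x_1|\to1/4$.
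\end{example}

\subsection{Mean-field Approximation for Geometric Graphs}\label{sec:geo}

Put $\Sigma=\sum_{1\le j\le1/r}j^{1-D}$. It has order $n/d$ for $D=1$, order $\log(n/d)$ for $D=2$, and order one for $D\ge3$. In each dimension, the condition of Theorem \ref{thm:geometric} is therefore equivalent to $d\gg\Sigma$.

Divide the torus into cubic cells of side $1/m$, where $m=\lceil2\sqrt D/r\rceil$, and write $z\sim z'$ if two cells share a face. Agents in the same cell, or in cells $z\sim z'$, are neighbors. We measure distances between cells in the $\ell_\infty$-metric of the grid. Let $b=(n-2)/m^D$, which has order $d$. Call a cell \emph{good} if it contains at least $b/2$ of the agents $3,\dots,n$, and \emph{bad} otherwise. By the Chernoff bound for their total population, any $l$ given cells are all bad with probability at most $\varepsilon^l$, where $\varepsilon=e^{-b/8}$. Let $z_1,z_2$ be the cells of agents $1,2$. They are independent of the set of good cells.

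\begin{lemma}\label{lem:cells}
Suppose that $d\gg\Sigma$. There is a random variable $W\ge0$ with $\EE W\le C\Sigma$ such that, with probability tending to one, $z_1$ and $z_2$ are good and every function $F$ on the good cells satisfies
\[
(F(z_1)-F(z_2))^2\le W\sum_{z\sim z'\ \mathrm{good}}(F(z)-F(z'))^2.
\]
\end{lemma}
\begin{proof}
Suppose that we have a random path of good cells from $z_1$ to $z_2$, which visits $z$ with probability $\tilde\phi(z)$. Erase its loops, sum the increments of $F$ along it, average over the path, and apply the Cauchy--Schwarz inequality. This gives the stated inequality for any $W\ge C\sum_z\tilde\phi(z)^2$.

First ignore goodness. Choose a uniform point of the torus and join it by shortest segments to the centers of $z_1$ and $z_2$. Almost surely, the cells crossed form a path $\gamma$ for the relation $\sim$. A cell at distance $j$ from $z_a$ subtends a solid angle $O((1+j)^{1-D})$ there. So $\phi(z)=\PP(z\in\gamma\mid z_1,z_2)$ satisfies
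\[
\phi(z)\le C\sum_{a=1,2}(1+\operatorname{dist}(z,z_a))^{1-D},\qquad\sum_z\phi(z)^2\le C\Sigma.
\]
If $D\le2$, then $d\gg\log n$. All cells are then good with probability tending to one, and we are done.

For $D\ge3$ we make detours. A \emph{cluster} is a component of the bad cells, where cells that touch, even at a corner, count as adjacent. Let $\Gamma(z)$ be the cluster of $z$, empty if $z$ is good. At most $C^l$ connected sets of $l$ cells contain $z$, so $\PP(|\Gamma(z)|\ge l)\le(C\varepsilon)^l$. Consider the following two properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Every cluster has fewer than $m/2$ cells.
\item No cluster $\Gamma$ comes within distance $|\Gamma|$ of $z_1$ or $z_2$.
\end{enumerate}
They fail with probability at most $m^D(C\varepsilon)^{m/2}+2\sum_{l\ge1}(2l+1)^D(C\varepsilon)^l$. This tends to zero with $\varepsilon$, uniformly in $m$.

Assume (i) and (ii). Extend the configuration periodically to $\mathbb Z^D$ and lift $\gamma$. By (i), each lifted cluster $\Gamma$ is a finite copy of a cluster of the torus. By (ii), the ends of the lifted path lie outside the bounding box of $\Gamma$. Let $\partial\Gamma$ be the set of cells outside $\Gamma$ that touch $\Gamma$ and are joined to infinity by a $\sim$-path avoiding $\Gamma$. These cells are good. Kesten's lemma \cite[Theorem 4]{Ti} states that $\partial\Gamma$ is $\sim$-connected for every finite set $\Gamma\subset\mathbb Z^D$ that is connected under touching.

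Let $\Gamma$ be the first cluster met by the path. The cell before its first visit to $\Gamma$ and the cell after its last visit are joined to the ends of the path without meeting $\Gamma$. So both lie in $\partial\Gamma$. Replace the portion between them by a path in $\partial\Gamma$, and repeat with the next cluster. Projecting back gives a good path from $z_1$ to $z_2$, with
\[
\tilde\phi(z)\le\phi(z)+\sum_{\Gamma\text{ touching }z}\ \sum_{y\in\Gamma}\phi(y).
\]
A cell touches at most $3^D$ clusters, and a cluster $\Gamma$ touches at most $3^D|\Gamma|$ cells. By the Cauchy--Schwarz inequality, we may therefore take
\[
W=C\sum_y\phi(y)^2\big(1+|\Gamma(y)|^2\big).
\]
Since $\EE|\Gamma(y)|^2\le C$ for large $n$, we have $\EE W\le C\Sigma$.
\end{proof}

\begin{proposition}\label{prop:Rupper}
If $d\gg\Sigma$, then $d\,R(1,2)\le2+o_{\PP}(1)$.
\end{proposition}
\begin{proof}
Let $f$ have energy at most one, as in \eqref{eq:R}. For a good cell $z$, let $F(z)$ be the average of $f$ over the agents $j\ge3$ in $z$. Two good cells $z\sim z'$ span a complete bipartite graph with at least $b^2/4$ edges. By Jensen's inequality,
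\begin{equation}\label{eq:cellenergy}
\sum_{z\sim z'\ \mathrm{good}}(F(z)-F(z'))^2\le4/b^2.
\end{equation}

For $a=1,2$, let $\mathcal N_a$ be the set of neighbors $j\ge3$ of agent $a$, and let $\bar f_a$ be the average of $f$ over it. We have $|\mathcal N_a|=d(1+o_{\PP}(1))$. The two stars have disjoint edge sets, so
\[
|f_1-\bar f_1|+|f_2-\bar f_2|\le\big(1/|\mathcal N_1|+1/|\mathcal N_2|\big)^{1/2}.
\]
The set $\mathcal N_a$ lies in a block of at most $C$ cells around $z_a$. With probability tending to one, these cells are all good and $|\mathcal N_a|\ge d/2$. Let $z(j)$ be the cell of agent $j$. Each cell is a clique, so $\sum_{j\in\mathcal N_a}(f_j-F(z(j)))^2\le4/b$. By \eqref{eq:cellenergy}, $F$ varies by at most $C/b$ on the block. Hence $|\bar f_a-F(z_a)|\le C/d$.

Combine these bounds with Lemma \ref{lem:cells} and \eqref{eq:cellenergy}. With probability tending to one,
\[
\sqrt{R(1,2)}\le\sqrt{(2+o_{\PP}(1))/d}+C(1+\sqrt W)/d.
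\]
Since $\EE W\le C\Sigma=o(d)$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometric}]
\emph{Sufficiency.} Suppose that $d\gg\Sigma$. Each degree is binomial, so
\begin{equation}\label{eq:deg}
\EE\,\frac1n\sum_j|\deg(j)/d-1|\le d^{-1/2}.
\end{equation}
By Proposition \ref{prop:Rupper}, $K(1,2)\le R(1,2)\sum_j\deg(j)\le(2+o_{\PP}(1))n$. Theorem \ref{thm:undirected} gives $\Delta\le\Delta^*\to0$.

\emph{Necessity.} Suppose that $\Delta\to0$. Then $\beta\to0$ by Proposition \ref{prop:circ}. As $\beta=(1-d/(n-1))^{n-1}\ge e^{-2d}$, we have $d\to\infty$. By Theorem \ref{thm:undirected}, agents $1$ and $2$ lie in one component with probability tending to one. Then $\deg(1)R(1,2)=N_2(1,1)$ by \eqref{eq:three}, and Lemma \ref{lem:escape} gives
\begin{equation}\label{eq:dR}
d\,R(1,2)\to2\quad\text{in probability}.
\end{equation}

Suppose that $\Sigma/d$ stays bounded away from zero along a subsequence. Along it, $\Sigma\to\infty$ and $r\to0$. Condition on positions $Y_1,Y_2$ at distance at least $1/4$; this event has probability at least $1/2$. For $1\le j\le j_0=\lfloor1/(8r)\rfloor-1$, let $\Pi_j$ be the set of edges with exactly one end in the open ball of radius $2jr$ around $Y_1$. Both ends of such an edge have distance in $[(2j-1)r,(2j+1)r)$ from $Y_1$. So the sets $\Pi_j$ and the two stars at $1$ and $2$ are disjoint, and each separates $1$ from $2$. Moreover, $\EE|\Pi_j|\le Cd^2j^{D-1}$.

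Put $\Sigma'=\sum_{j\le j_0}j^{1-D}\ge c\Sigma$. By Markov's inequality, with conditional probability at least $1/2$ we have $\sum_jj^{2-2D}|\Pi_j|\le Cd^2\Sigma'$. On that event, the Nash-Williams and Cauchy--Schwarz inequalities give
\[
R(1,2)-\frac1{\deg(1)}-\frac1{\deg(2)}\ge\sum_{j\le j_0}\frac1{|\Pi_j|}\ge\frac{(\Sigma')^2}{\sum_jj^{2-2D}|\Pi_j|}\ge\frac{c\Sigma}{d^2}.
\]
Thus $d\,R(1,2)\ge2+c\Sigma/d-o_{\PP}(1)$ with probability at least $1/4$. This contradicts \eqref{eq:dR}, so $d\gg\Sigma$.

\emph{Stubbornness bounded away from zero.} Suppose only that $d\to\infty$, so that $\beta\to0$. By exchangeability we may check the condition of Theorem \ref{thm:local} from a uniform start. The distribution proportional to the degrees is stationary, and by \eqref{eq:deg} it is within $o_{\PP}(1)$ of uniform in total variation. Given the graph, the law of $X_t$ is therefore also within $o_{\PP}(1)$ of uniform. Hence $\PP(\deg(X_t)<d/2)\to0$, and
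\[
\PP\big(X_{t+1}\in\{X_0,\dots,X_t\}\big)\le o(1)+2(t+1)/d\to0
\]
for each fixed $t$. Theorem \ref{thm:local} gives $\Delta_{\bar\alpha}\to0$.
\end{proof}

\section{Final Remarks}

For exchangeable networks, the mean-field approximation holds for all profiles exactly when typical hitting times agree to first order with those of the complete graph. The condition tolerates strong clustering and slow mixing, as geometric graphs show. It does not tolerate unequal degrees: in an undirected graph, the proof of Theorem \ref{thm:undirected} shows that it forces $\deg(1)/\deg(2)\to1$ in probability.

We have not optimized the exponents in Theorem \ref{thm:main}, and the sharp relation between $\Delta$ and $\eta$ remains open. Our arguments also use exchangeability in an essential way. A natural next case has agents of finitely many known types, and a law that is invariant only under relabelings within each type. A criterion for that case would have to control the sequence of types seen by the walk, as well as its hitting times.

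{\small
\begin{thebibliography}{99}

\bibitem{ACFO} D.~Acemoglu, G.~Como, F.~Fagnani and A.~Ozdaglar. Opinion fluctuations and disagreement in social networks. \emph{Mathematics of Operations Research} 38 (2013), 1--27.

\bibitem{AOP} D.~Acemoglu, A.~Ozdaglar and A.~ParandehGheibi. Spread of (mis)information in social networks. \emph{Games and Economic Behavior} 70 (2010), 194--227.

\bibitem{AF} D.~Aldous and J.~A.~Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem{AO} P.~Andreou and M.~Olvera-Cravioto. Opinion dynamics on non-sparse networks with community structure. arXiv:2401.04598.

\bibitem{FJ} N.~E.~Friedkin and E.~C.~Johnsen. Social influence and opinions. \emph{Journal of Mathematical Sociology} 15 (1990), 193--206.

\bibitem{GS} J.~Ghaderi and R.~Srikant. Opinion dynamics in social networks with stubborn agents: equilibrium and convergence rate. \emph{Automatica} 50 (2014), 3209--3215.

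\bibitem{GSV} J.~Guti\'errez-Ram\'irez, D.~Salas and V.~Verdugo. Mean-field concentration of opinion dynamics in random graphs. arXiv:2412.03207.

\bibitem{LRH} U.~von Luxburg, A.~Radl and M.~Hein. Hitting and commute times in large graphs are often misleading. arXiv:1003.1266.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{Ro} H.~B.~Rosenstock. Random walks with spontaneous emission. \emph{Journal of the Society for Industrial and Applied Mathematics} 9 (1961), 169--188.

\bibitem{Ti} \'A.~Tim\'ar. Boundary-connectivity via graph theory. \emph{Proceedings of the American Mathematical Society} 141 (2013), 475--480. Theorem numbers refer to arXiv:0711.1713.

\bibitem{Tr} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12 (2012), 389--434.

\bibitem{WXJ} L.~Wang, Y.~Xing and K.~H.~Johansson. On final opinions of the Friedkin--Johnsen model over random graphs with partially stubborn community. arXiv:2409.05063.

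\bibitem{XJ} Y.~Xing and K.~H.~Johansson. Concentration in gossip opinion dynamics over random graphs. \emph{SIAM Journal on Control and Optimization} 62 (2024), 1521--1545.

\end{thebibliography}}

\end{document}
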